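# A SHORT PROOF OF THE BEER–KENDEROV THEOREM ON THE ARG MIN MULTIFUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X$ be a locally compact Hausdorff space with at least two points. Beer and Kenderov showed that the epi-topology is the weakest topology on the lower semicontinuous functions on $X$ that gives arg min a closed graph and makes $f\mapsto f\wedge g$ and $f\mapsto f\vee g$ continuous for every continuous real function $g$. We give a short, direct proof. A single truncation operator expresses the inequalities $f<\alpha$ and $f>\alpha$ in terms of arg min, and both kinds of subbasic open sets are obtained from it.

**1. Introduction.** For a Hausdorff space $X$, let $L(X)$ be the set of lower semicontinuous functions from $X$ to $[-\infty,\infty]$, and let $C(X)$ be the set of continuous real functions on $X$. We use the same symbol for a real number and the corresponding constant function. Each $f\in L(X)$ has a closed *epigraph*
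$$\operatorname{epi}f=\{(x,t)\in X\times R: t\ge f(x)\}.$$
For $S\subset X\times R$, put $S^-=\{f\in L(X):\operatorname{epi}f\cap S\neq\emptyset\}$.

**DEFINITION.** The *epi-topology* $\tau_e$ is the weakest topology on $L(X)$ in which $W^-$ is open for every open $W\subset X\times R$ and $K^-$ is closed for every compact $K\subset X\times R$.

This is the topology of Fell [4], applied to epigraphs. We write $\arg\min f=\{x: f(x)=\inf f(X)\}$. The *graph* of arg min is the subset $\{(f,x):x\in\arg\min f\}$ of $L(X)\times X$.

Closedness of this graph is a basic stability property of minimization problems; see [5] for recent probabilistic applications of such stability. Beer and Kenderov [2] proved that it holds for $\tau_e$ exactly when $X$ is locally compact (Theorem 1 below). Their main result (Theorem 2 below) says that if $X$ is locally compact and has at least two points, then $\tau_e$ is the weakest topology combining this property with continuity of $f\mapsto f\wedge g$ and $f\mapsto f\vee g$ for all $g\in C(X)$.

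The hard part is minimality. In [2] it takes two separate arguments by contradiction, each with its own net and its own truncation. The second also needs a cluster point in a compact set and several auxiliary neighborhoods and levels. We replace both arguments by one operator and the two equivalences (3) and (4) below. In addition, two identities replace the analysis of the upper envelope of a compact set by which [2] treats $f\mapsto f\vee g$. No hypothesis is added to either theorem or to the lemmas.

Several ingredients are not new. The idea of truncating by Urysohn functions comes from [2], and our proof of Theorem 1 is a condensed form of the one given there. Wang and Banakh [8, Lemma 3.1] treat the lattice operations on continuous functions under the Fell hypograph topology, and they cut down a compact set much as we do in Lemma A. The last step of Lemma B is the classical argument that a topology making evaluation jointly continuous contains the compact-open topology; see Arens [1], and Billera [3] for a hyperspace analogue.

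We use only two standard facts [6, Chapter 5].

(i) A locally compact Hausdorff space is completely regular, and each of its points has a local base of compact neighborhoods.

(ii) (Tube lemma.) If $O$ is open in $Y\times Z$ and $K\subset Z$ is compact, then $\{y:\{y\}\times K\subset O\}$ is open in $Y$.

**2. Results.**

**THEOREM 1.** *A Hausdorff space $X$ is locally compact if and only if the graph of* arg min *is closed in $(L(X),\tau_e)\times X$.*

PROOF. Let $X$ be locally compact, and suppose $x\notin\arg\min f$. Choose a real $\alpha$ with $\inf f(X)<\alpha<f(x)$, and a compact neighborhood $C$ of $x$ on which $f>\alpha$. The set
$$N=(X\times(-\infty,\alpha))^-\setminus(C\times\{\alpha\})^-$$
is $\tau_e$-open and contains $f$. Its members exceed $\alpha$ on $C$ and fall below $\alpha$ somewhere, so $N\times C$ is a neighborhood of $(f,x)$ missing the graph.

The converse is not needed for Theorem 2, but we include it for completeness. Suppose the graph is closed, and let $x\in X$. We may assume there is a point $p\ne x$. For finite $A\subset X$, let $\iota_A\in L(X)$ be $0$ on $A$ and $\infty$ elsewhere. Since $x$ does not minimize $\iota_{\{p\}}$, the pair $(\iota_{\{p\}},x)$ has a neighborhood $N\times U$ missing the graph, where $N=(W_1^-\cap\dots\cap W_n^-)\setminus K^-$ with each $W_i$ open and $K$ compact. If some $u\in U$ lay outside the projection $\pi_X(K)$, then $\iota_{\{p,u\}}$ would belong to $N$ and have $u$ as a minimizer. Hence $U\subset\pi_X(K)$, and $\pi_X(K)$ is a compact neighborhood of $x$. ∎

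We turn to the lattice operations, which act on epigraphs as union and intersection.

**LEMMA A.** *Let $X$ be a Hausdorff space and give $L(X)$ the topology $\tau_e$. Then $\wedge$ is jointly continuous, and $f\mapsto f\vee g$ is continuous for each $g\in C(X)$.*

PROOF. We must check that the sets $W^-$ have open preimages and the sets $K^-$ have closed preimages. The preimage of $S^-$ under $\wedge$ is $(S^-\times L(X))\cup(L(X)\times S^-)$, which is open when $S^-$ is open and closed when $S^-$ is closed.

For $g\in C(X)$, the set $G=\{(x,t):t>g(x)\}$ is open and $\operatorname{epi}g$ is closed. For $K$ compact and $W$ open,
$$f\vee g\in K^-\iff f\in(K\cap\operatorname{epi}g)^-,\tag{1}$$
$$f\vee g\in W^-\iff f\in(W\cap G)^-.\tag{2}$$
Both follow from $\operatorname{epi}(f\vee g)=\operatorname{epi}f\cap\operatorname{epi}g$. For the forward implication in (2), raise a point of $W\cap\operatorname{epi}(f\vee g)$ slightly, so that it stays in $W\cap\operatorname{epi}f$ and lies in $G$. As $K\cap\operatorname{epi}g$ is compact and $W\cap G$ is open, the proof is complete. ∎

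The next lemma contains the main simplification.

**LEMMA B.** *Let $X$ be a completely regular Hausdorff space with at least two points. Let $\tau$ be a topology on $L(X)$ for which* arg min *has closed graph and the self-maps $f\mapsto f\wedge g$ and $f\mapsto f\vee g$ of $(L(X),\tau)$ are continuous for all $g\in C(X)$. Then $\tau_e\subset\tau$.*

PROOF. Let $\mathcal V$ consist of the *proper* subsets of $X$ of the form $V=\{x:\varphi(x)>0\}$, where $0\le\varphi\in C(X)$. By complete regularity, and since $X$ has at least two points, $\mathcal V$ is a base for $X$. Fix such $V$ and $\varphi$, a point $p\notin V$, and a real $\alpha$. Define a $\tau$-continuous operator $T$ on $L(X)$ by
$$Tf=\bigl(f\vee(\alpha-\varphi)\bigr)\wedge(\alpha+\varphi).$$
Off $V$ we have $Tf=\alpha$. At a point of $V$, $Tf$ is below, equal to, or above $\alpha$ according as $f$ is. In particular, $Tf(p)=\alpha$, and the minimum value of $\alpha\vee Tf$ is $\alpha$. Therefore
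$$p\notin\arg\min Tf\iff f(x)<\alpha\text{ for some }x\in V,\tag{3}$$
$$x\notin\arg\min(\alpha\vee Tf)\iff x\in V\text{ and }f(x)>\alpha.\tag{4}$$
The graph of arg min is closed, and the maps $f\mapsto(Tf,p)$ and $(f,x)\mapsto(\alpha\vee Tf,x)$ are continuous. So (3) defines an open subset $A_{V,\alpha}$ of $(L(X),\tau)$, and (4) defines an open subset $B_{V,\alpha}$ of $(L(X),\tau)\times X$.

Every open $W\subset X\times R$ is a union of boxes $V\times(\beta,\alpha)$ with $V\in\mathcal V$ and $\beta<\alpha$. Since $(V\times(\beta,\alpha))^-=A_{V,\alpha}$, the set $W^-$ is a union of sets $A_{V,\alpha}$, and so is $\tau$-open.

Likewise,
$$O=\{(f,x,t):t<f(x)\}=\bigcup_{V\in\mathcal V,\ \alpha\in R}B_{V,\alpha}\times(-\infty,\alpha)$$
is open in $(L(X),\tau)\times X\times R$. For compact $K\subset X\times R$, the complement of $K^-$ is $\{f:\{f\}\times K\subset O\}$, which is $\tau$-open by the tube lemma. ∎

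The theorem of Beer and Kenderov now follows.

**THEOREM 2.** *Suppose $X$ is locally compact Hausdorff and has at least two points. Among the topologies on $L(X)$ that give* arg min *a closed graph and make $f\mapsto f\wedge g$ and $f\mapsto f\vee g$ continuous for all $g\in C(X)$, the epi-topology is the weakest.*

PROOF. By Theorem 1 and Lemma A, $\tau_e$ is such a topology. Since $X$ is completely regular, Lemma B shows that every such topology contains $\tau_e$. ∎

The assumption of two points supplies the reference point $p$ in Lemma B. It cannot be dropped: if $X$ is a single point, the indiscrete topology has all the listed properties.

Finally, the proof shows how Theorem 2 is related to Vervaat's description of $\tau_e$ by semicontinuity of infima over open and compact sets ([7]; see the end of [2]). Equivalence (3) forces $f\mapsto\inf f(U)$ to be upper semicontinuous for open $U\subset X$. Equivalence (4) forces $(f,x)\mapsto f(x)$ to be jointly lower semicontinuous, and hence $f\mapsto\inf f(C)$ to be lower semicontinuous for compact $C\subset X$.
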